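\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SX}{\mathcal{S}_X}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\comp}{Comp}
\DeclareMathOperator{\red}{Red}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vtx}{vert}
\DeclareMathOperator{\near}{Near}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{The volume of a logistic regression model \\ counts its distinguishable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information volume of a statistical model is traditionally read as the number of its distributions which the data can tell apart, but this reading rests on asymptotics for compact parameter sets. It is proved here for logistic regression with an arbitrary design matrix and unrestricted parameters. For $n$ observations and $q$ covariates, the volume and the number of parameters which can be reliably identified from one data vector have logarithms which differ by $O(q\log q+q\sqrt{\log n})$, and by $O(\log\log n)$ when $q$ is fixed. The logarithm of the volume also gives the minimax redundancy to this accuracy, which is a form of the Clarke--Barron theorem with no conditions on the design. It follows that, on every design, data drawn from the model are nearly as hard to compress as adversarial data. These results come from showing that the volume determines the covering numbers of the model. The main tool is a local bound on the total number of vertices of a family of cells in a hyperplane arrangement.
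\end{abstract}

\section{Overview and context of results}
\label{S:overview}

Let $X$ be a real $n\times q$ matrix of rank $q$, with rows $x_1,\ldots,x_n$ and $n\ge3$. In the logistic regression model $\SX$, a parameter $\beta\in\R^q$ gives the distribution $P_\beta$ on $\{0,1\}^n$ whose components are independent with means $\mu_i(\beta)=(1+e^{-x_i\beta})^{-1}$. Writing $v_i=\mu_i(1-\mu_i)$, the Fisher information matrix and the volume of $\SX$ are
$$G(\beta)=\sum_i v_i(\beta)\,x_i^Tx_i,\qquad \vol(\SX)=\int_{\R^q}\sqrt{\det G(\beta)}\,d\beta .$$
Dowty \cite{Dowty} proved that
\begin{equation}\label{E:dowty}
\pi^q\le\vol(\SX)\le\binom nq\pi^q
\end{equation}
and proposed $\log\vol(\SX)$ as a measure of the complexity of $\SX$.

The usual reason for measuring complexity by volume is that the volume counts distinguishable distributions \cite{Bala,MBP}. The precise form of this principle is the theorem of Clarke and Barron \cite{CB}, which expresses the minimax redundancy in terms of the volume. However, that theorem concerns a fixed model, observed repeatedly, with its parameter in a compact set. A given design matrix comes with no limit to take. Moreover, the discontinuities found in \cite{Dowty} show that much of the volume can lie at arbitrarily large parameters, where Gaussian approximations fail. In this paper we show that the principle nevertheless holds for every design.

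\begin{defn}
A finite set $\cC\subseteq\R^q$ is {\em distinguishable} if there are disjoint sets $A_\beta\subseteq\{0,1\}^n$ with $P_\beta(A_\beta)\ge1-1/n$ for all $\beta\in\cC$. Let $\dist(\SX)$ be the largest size of such a set. The {\em minimax redundancy} and the {\em parametric complexity} of $\SX$ are
$$\red(\SX)=\inf_Q\sup_\beta\KL(P_\beta\,\|\,Q),\qquad \comp(\SX)=\log\sum_y\sup_\beta P_\beta(y),$$
where $Q$ ranges over all distributions on $\{0,1\}^n$.
\end{defn}

The redundancy is also the capacity of the channel from $\beta$ to $y$. It is the cost of coding data drawn from the model, while $\comp(\SX)$ is the cost of coding arbitrary data. Throughout, logarithms are natural, $C$ denotes an absolute constant which may change from line to line, and
$$\err=q\log(q\log n)+q\min\{q,\sqrt{\log n}\}.$$

\begin{theorem}\label{T:main}
For every design matrix $X$,
\begin{align*}
\log\vol(\SX)-C\err&\le\log\dist(\SX)-\log4\le\red(\SX)\\
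&\le\comp(\SX)\le\log\vol(\SX)+\tfrac q2\log(2q).
\end{align*}
\end{theorem}

The first inequality is our main result. For fixed $q$ its error is $O(\log\log n)$, and this order cannot be improved even when $q=1$ (Section \ref{S:capacity}). If any $q$ rows of $X$ are linearly independent then $\log\vol(\SX)\ge\frac12\log\binom nq$ by \cite{Dowty}, so for such designs the error is of lower order whenever $\log q=o(\log n)$.

Theorem \ref{T:main} follows from a geometric statement. The map $\phi$ with components $\phi_i=\arcsin(2\mu_i-1)$ embeds $\SX$ isometrically into a Euclidean cube \cite{Dowty}. Put $d(\beta,\beta')=\|\phi(\beta)-\phi(\beta')\|$, and let $N_X(r)$ be the least number of closed $d$-balls of radius $r$ which cover $\R^q$.

\begin{theorem}\label{T:cover}
For every design matrix $X$ and every $r>0$,
$$|\log N_X(r)-\log\vol(\SX)|\le C(\err+q|\log r|).$$
\end{theorem}

Volume always controls the covering numbers of a compact manifold as $r\to0$, but distinguishability is decided at large $r$. At such scales a logistic regression model can be badly crumpled, as we show in Section \ref{S:cube}. Theorem \ref{T:cover} says that the model as a whole cannot be. This is not a general property of exponential families: Gr\"unwald and Harremo\"es \cite{GH} give one with infinite volume and redundancy at most one bit.

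Earlier work on logistic regression treats particular designs or the worst design. Precise asymptotics for $\comp(\SX)$ are known for categorical covariates \cite{JSS} and for random covariates (see \cite{Unbounded} and its references). Shamir \cite{Shamir} proved lower bounds by constructing distinguishable grids for specially chosen designs. Qian, Rakhlin and Zhivotovskiy \cite{QRZ} proved that $\comp(\SX)=O(q\log n)$ for all $X$, and Chardon, Pathak and Zhivotovskiy \cite{CPZ} gave sharp worst-case bounds. General results bound the redundancy in terms of covering numbers \cite{HO}, but they leave those numbers to be found. We know of no earlier determination of the redundancy or the covering numbers for an arbitrary design.

Section \ref{S:cube} relates distances to distinguishability and explains why a local argument cannot work. In Section \ref{S:cells} we prove a bound for cells of hyperplane arrangements (Theorem \ref{T:cells}), which may be useful elsewhere. Section \ref{S:weights} constructs row weights which allow $\SX$ to be modelled locally by a random arrangement. These two ingredients give the lower bound of Theorem \ref{T:cover} in Section \ref{S:lower}, and the easier upper bounds are in Section \ref{S:upper}. We deduce Theorem \ref{T:main} and two refinements in Section \ref{S:capacity}, and Section \ref{S:conc} records what remains open.

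\section{Distinguishable parameters in the Euclidean cube}
\label{S:cube}

This section shows that well-separated parameters are distinguishable. We allow missing responses, since this costs nothing extra.

\begin{lemma}\label{L:test}
Suppose each response is observed independently with probability $\gamma\in(0,1]$. If $M$ parameters have pairwise $d$-distances at least $r$, then the maximum likelihood choice among them is wrong with probability at most $Me^{-\gamma r^2/10}$, whichever of them is true.
\end{lemma}

\begin{proof}
Fix two of the parameters, $\beta$ and $\beta'$, and put $t_i=\phi_i(\beta)-\phi_i(\beta')$. The affinity $\sum\sqrt{PP'}$ between the two distributions of the $i^{th}$ observation is $1-\gamma+\gamma\cos(t_i/2)$. Since $|t_i|\le\pi$, this is at most $1-\gamma t_i^2/\pi^2\le e^{-\gamma t_i^2/10}$. The product of the affinities bounds the probability, under $\beta$, that $\beta'$ has likelihood at least that of $\beta$. Now sum over $\beta'$.
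\end{proof}

Separation by a constant distance is not enough. Take $q=3$ and $x_i=(-1,\cos\theta_i,\sin\theta_i)$ with $\theta_i=2\pi i/n$. As $t\to\infty$, the parameter $t(1,\cos\theta_j,\sin\theta_j)^T$ gives the distribution in which $y_j$ is a fair coin and all other responses are $0$. These $n$ limits are at distance $\pi/\sqrt2$ from each other. As a model in their own right, they have parametric complexity $\log\frac{n+1}2$ and redundancy $\frac12\log n$, and no two of them are distinguishable.

So the quantities in Theorem \ref{T:main} can disagree to first order on a bounded part of the closure of $\SX$. The cause is the region $\{\beta\mid x_i\beta\le0\text{ for all }i\}$, which is a cell with very many faces in an arrangement of hyperplanes. We need to show that such cells cannot account for most of the model.

\section{Vertices of many cells in an arrangement}
\label{S:cells}

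In this section we show that a family of cells with many vertices per cell must be surrounded by far more vertices still.

A finite set $\cA$ of affine hyperplanes in a $j$-dimensional affine space is {\em simple} if any $k$ of them with a common point meet in codimension $k$. Its {\em cells} are the closures of the components of the complement, and its {\em vertices} are the points lying on $j$ of the hyperplanes. Each vertex lies in $2^j$ cells, and we write $\vtx(F)$ for the number of vertices in a cell $F$. For $L\subseteq\cA$, the {\em flat} of $L$ is the intersection of its members (the whole space if $L$ is empty). The remaining hyperplanes cut out a simple arrangement on any non-empty flat.

A hyperplane {\em separates} two points if they lie strictly on opposite sides of it, and it {\em crosses} a line if it separates two points of the line. For a set $\cM$ of cells, let $\near_D(\cM)$ be the set of vertices which are separated by fewer than $D$ hyperplanes from an interior point of some cell in $\cM$.

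\begin{theorem}\label{T:cells}
Let $0\le b<q$ and $n\ge3$ be integers, and put
\begin{equation}\label{E:KD}
\ell=q\log n,\qquad K=2^{500q/(b+1)},\qquad D=K\ell.
\end{equation}
Let $\cA$ be a simple arrangement of at most $n$ hyperplanes in $\R^q$ such that every line is crossed by at least $D$ of them. Then every set $\cM$ of cells satisfies
$$\sum_{F\in\cM}\vtx(F)\le n^bK^q|\cM|+2^{-10q}|\near_D(\cM)|.$$
\end{theorem}

The proof builds on the induction by deletion and restriction used for the zone theorem \cite{ESS} and for sums of squares of cell complexities \cite{AMS}. Those results are for fixed dimension and compare cells with $n^q$. We need a comparison with the vertices actually present near the cells, and we need control of the dimension.

We first describe what happens to $\cM$ when hyperplanes are deleted. For $S\subseteq\cA$, an {\em $S$-piece} is a pair $(L,F)$ in which $L\subseteq\cA\setminus S$ and $F$ is a cell of the arrangement cut out by $S$ on the flat of $L$. We also require the relative interior of $F$ to lie in the interior of a cell of $S$ which contains a member of $\cM$. The next lemma is a geometric form of the standard induction for the Sauer--Shelah lemma (compare \cite{ARS}).

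\begin{lemma}\label{L:merge}
For any $S\subseteq\cA$ there is a set of $|\cM|$ distinct $S$-pieces such that every convex set meets at least as many of these pieces as it meets cells of $\cM$.
\end{lemma}

\begin{proof}
When $S=\cA$, take the pairs $(\emptyset,F)$ with $F\in\cM$. Now delete the hyperplanes outside $S$ one at a time. When $H$ is deleted, each piece $(L,F)$ grows into a piece $(L,F^+)$. At most two pieces grow into the same $(L,F^+)$, and if two do then they are the halves into which $H$ cuts $F^+$. In that case, replace them by $(L,F^+)$ and $(L\cup\{H\},F^+\cap H)$. The pieces remain distinct and their number is unchanged. A convex set which meets one half meets $F^+$, and one which meets both halves also meets $F^+\cap H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:cells}]
Put $\sigma_j=0$ for $j\le b$ and $\sigma_j=4q/(b+1)-3q/j$ for $b<j\le q$. Then
\begin{equation}\label{E:sigma}
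\sigma_k\le\sigma_j-q/j\qquad\text{whenever $j>b$ and $0\le k\le3j/4$.}
\end{equation}
Define
$$A_j=n^b2^{63q\sigma_j},\qquad D_j=20\ell\,2^{121\sigma_j},\qquad\epsilon_j=2^{20j-30q}.$$
We prove by induction on $j\le q$ that, for a simple arrangement of at most $n$ hyperplanes in dimension $j$ in which every line is crossed at least $D_j$ times,
\begin{equation}\label{E:induct}
\sum_{F\in\cM}\vtx(F)\le A_j|\cM|+\epsilon_jV,\qquad\text{where }V=|\near_{D_j}(\cM)|.
\end{equation}
This implies the theorem, since $A_q\le n^bK^q$ and $D_q\le D$. If $j\le b$ then (\ref{E:induct}) holds because a cell has at most $n^b$ vertices. So let $j>b$.

We first pass from vertices to faces of large dimension, following Seidel \cite{Seidel}. Choose a linear function which is not constant on any edge of the arrangement. At a vertex of a cell $F$, at least $j/2$ of the $j$ edges of $F$ go upwards, or at least $j/2$ go downwards. These edges span a face of $F$ on which the vertex is the unique minimum or maximum. So if $a(J)$ is the number of cells in $\cM$ which meet the flat of $J\subseteq\cA$, then
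\begin{equation}\label{E:seidel}
\sum_{F\in\cM}\vtx(F)\le2\sum_{|J|\le j/2}a(J).
\end{equation}

Next, let $S$ contain each hyperplane independently with probability $p=2^{-120q/j}$. Put $D'=2^{-121q/j}D_j$. Then $pD_j\ge2D'$, and (\ref{E:sigma}) gives $D'\ge D_k\ge20\ell$ for $k\le3j/4$. Let $\cG$ be the event that any two points separated by at least $D_j$ members of $\cA$ are separated by at least $D'$ members of $S$. Points have at most $(2n+1)^j\le n^{2q}$ different sign vectors with respect to $\cA$. So by Chernoff's bound, $\cG$ fails with probability at most $n^{4q}e^{-D'/4}\le1/2$. Enlarging $S$ preserves $\cG$, so the probability that $\cG$ holds and $J\subseteq S$ is at least $p^{|J|}/2$. Hence (\ref{E:seidel}) gives
\begin{equation}\label{E:sampled}
\sum_{F\in\cM}\vtx(F)\le4\,\E\Big[1_{\cG}\sum_{J\subseteq S,\ |J|\le j/2}p^{-|J|}a(J)\Big].
\end{equation}

Suppose $\cG$ holds, and take the pieces of Lemma \ref{L:merge}. Every line is crossed by at least $D'$ members of $S$, so no piece contains a line, and every non-empty face of a piece has a vertex. If the flat of $J\subseteq S$ meets a $k$-dimensional piece, then $J$ is therefore a subset of the $k$ members of $S$ through some vertex of that piece. Let $Z_k$ be the sum of the numbers of vertices of the $k$-dimensional pieces. Applying Lemma \ref{L:merge} to the flat of each $J$, we get
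\begin{equation}\label{E:pieces}
\sum_{J\subseteq S,\ |J|\le j/2}p^{-|J|}a(J)\le2^j\sum_{k=0}^jp^{-\min\{k,j/2\}}Z_k.
\end{equation}

Let $W_k$ be the number of vertices in $\near_{D_j}(\cM)$ which lie on exactly $k$ members of $S$, so that $\E W_k\le\binom jkp^kV$. For $L\subseteq\cA\setminus S$ with $|L|=j-k$, let $\cM_L$ be the set of our pieces with first component $L$, regarded as cells in the flat of $L$. A vertex in $\near_{D'}(\cM_L)$ is separated by fewer than $D'$ members of $S$ from the interior of a cell in $\cM$. Since $\cG$ holds, it is one of the vertices counted by $W_k$. It also determines $L$, as the set of its hyperplanes outside $S$. Therefore
$$\sum_{|L|=j-k}|\near_{D'}(\cM_L)|\le W_k.$$

For $k>3j/4$ we use the consequence $Z_k\le2^jW_k$. For $k\le3j/4$ we apply the induction hypothesis in each flat, which gives $Z_k\le A_km_k+\epsilon_kW_k$, where $m_k$ is the number of $k$-dimensional pieces. In the latter case $A_k\le2^{-63q}A_j$ by (\ref{E:sigma}), and $\epsilon_k\le2^{15j-30q}$. Also $\sum_km_k=|\cM|$ and $p^{j/4}=2^{-30q}$. Substituting into (\ref{E:pieces}) and (\ref{E:sampled}),
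\begin{align*}
\sum_{F\in\cM}\vtx(F)&\le2^{j+2}\Big(p^{-j/2}2^{-63q}A_j|\cM|+4^jp^{j/4}V+2^{16j-30q}V\Big)\\
&\le2^{j+2-3q}A_j|\cM|+2^{17j+3-30q}V.
\end{align*}
Since $1\le j\le q$, this proves (\ref{E:induct}).
\end{proof}

\section{Slowly varying row weights}
\label{S:weights}

We will model $\SX$ by hyperplanes $\{\mu_i=\theta_i\}$ with random levels $\theta_i$. Using every row would give too many hyperplanes, because $k$ equal rows contribute only about $\sqrt k$ to lengths. The rows must be thinned, at rates which depend on $\beta$. This section constructs rates which vary slowly enough for Theorem \ref{T:cells} to be applied.

Zero rows affect neither volumes nor distances, so here and in Section \ref{S:lower} the row indices run over the non-zero rows only. Sums over $I$ are over sets of $q$ rows, $X_I$ is the corresponding square matrix, and $\ell=q\log n\ge1$. For a vector $w$ with components in $(0,1]$, put
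$$\delta_w(\beta,\beta')=\sum_iw_i|\mu_i(\beta)-\mu_i(\beta')|,\qquad f_w(\beta)=\sum_I|\det X_I|\prod_{i\in I}w_iv_i(\beta).$$
If $\det X_I\ne0$ then $\beta\mapsto(\mu_i(\beta))_{i\in I}$ is a diffeomorphism onto $(0,1)^q$ with Jacobian $|\det X_I|\prod_{i\in I}v_i$. So $\int f_w\le n^q$, and this remains true if $w$ depends on $\beta$.

\begin{defn}
Given $R\ge1$, let
$$\kappa_i(\beta)=\min_{z:\,x_iz=1}\sum_jv_j(\beta)\min\{1,(x_jz)^2\},\qquad w_i(\beta)=\Big(1+\frac{\kappa_i(\beta)}{R^2}\Big)^{-1/2}.$$
Also let $f(\beta)=f_{w(\beta)}(\beta)$ and $\rho(\beta,\beta')=\max_i|\log w_i(\beta)-\log w_i(\beta')|$.
\end{defn}

The minimum exists because the function being minimised is the least of finitely many non-negative quadratics. Without the truncation at $1$, $\kappa_i$ would be the Fisher information about $x_i\beta$. The truncation stops a few large rows from changing the weights abruptly, as the next lemma shows.

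\begin{lemma}\label{L:slow}
For all $\beta$ and $\beta'$, we have $\rho(\beta,\beta')\le\delta_{w(\beta)}(\beta,\beta')/R^2$.
\end{lemma}

\begin{proof}
Use primes for values at $\beta'$, and write $\delta=\delta_{w(\beta)}(\beta,\beta')$. Let $z$ attain the minimum for $\kappa_i$ and put $c_j=\min\{1,(x_jz)^2\}$. If $c_j>0$ then the vector $z/(x_jz)$ shows that $\kappa_j\le\kappa_i/c_j$. Hence $w_j\ge\sqrt{c_j}\,w_i\ge c_jw_i$ for all $j$. Since $|v_j'-v_j|\le|\mu_j'-\mu_j|$,
$$\kappa_i'\le\sum_jv_j'c_j\le\kappa_i+\delta/w_i.$$
It follows that $(w_i/w_i')^2\le1+\delta/R^2$.

Now put $\Lambda=\max_iw_i'/w_i$. The same argument with $\beta$ and $\beta'$ exchanged gives $\Lambda^2\le1+\Lambda\delta/R^2$, so $\Lambda\le1+\delta/R^2$. Taking logarithms proves the lemma.
\end{proof}

In particular, the weights are continuous. We next show that they are small enough for a $d$-ball to be small with respect to $\delta_w$. The sampling argument is of the kind used for leverage scores in \cite{Cohen}.

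\begin{lemma}\label{L:ball}
If $d(\beta,\beta')\le r\le R$ then $\delta_{w(\beta)}(\beta,\beta')\le4rR\sqrt\ell$.
\end{lemma}

\begin{proof}
Evaluate $v_i$, $\kappa_i$ and $w_i$ at $\beta$. We claim that, for any $k>0$, the sum $\omega$ of $v_i$ over the rows with $\kappa_i\le k$ is at most $8qk$. Suppose not, and draw $i_0,\ldots,i_{4q}$ independently from these rows with probabilities $v_i/\omega$. If $z$ attains the minimum for $\kappa_{i_0}$ then
$$\E\sum_{l=1}^{4q}\min\{1,(x_{i_l}z)^2\}\le4qk/\omega<1/2.$$
So with probability more than $1/2$ this sum is less than $1$, in which case $(x_{i_0}z)^2/\sum_{l=0}^{4q}(x_{i_l}z)^2>1/2$. The supremum of this ratio over all $z$ is the leverage of the first row of the sampled matrix, whose expectation therefore exceeds $1/4$. But the $4q+1$ leverages are exchangeable and sum to at most $q$. This contradiction proves the claim.

If $w_i^2>u$ then $\kappa_i\le R^2/u$. Using the claim for $u\ge1/n$, and $\sum_iv_i\le n/4$ otherwise,
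$$\sum_iw_i^2v_i=\int_0^1\sum_{i:\,w_i^2>u}v_i\,du\le\frac14+8qR^2\log n\le9R^2\ell.$$
Lastly, $\mu_i=\frac12(1+\sin\phi_i)$ has first derivative $\sqrt{v_i}$ with respect to $\phi_i$, and second derivative at most $\frac12$ in size. So a change $t_i$ in $\phi_i$ changes $\mu_i$ by at most $\sqrt{v_i}|t_i|+t_i^2/4$. By the Cauchy--Schwarz inequality, $\delta_{w(\beta)}(\beta,\beta')\le3rR\sqrt\ell+r^2/4$.
\end{proof}

The weights are also large enough to account for the whole volume. Here we use the fact that the parameter space is invariant under scaling.

\begin{lemma}\label{L:mass}
$\vol(\SX)\le12^q\int_{\R^q}f$.
\end{lemma}

\begin{proof}
Put $v_I=\prod_{i\in I}v_i$ and $B_\alpha=\sum_I(\det X_I)^2v_I^\alpha$, so that $B_1=\det G$ by the Cauchy--Binet formula. The leverage $h_i=v_ix_iG^{-1}x_i^T$ is at most $1$. Also $\kappa_i\le\min_{x_iz=1}z^TGz=v_i/h_i$, so $h_i(1+\kappa_i)\le2$ and hence $h_i\le2w_i^2$. Hadamard's inequality for the rows $\sqrt{v_i}\,x_iG^{-1/2}$ now gives
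$$\frac{(\det X_I)^2v_I}{B_1}\le\prod_{i\in I}h_i\le2^q\prod_{i\in I}w_i^2.$$
Therefore $f\ge2^{-q/2}B_{3/2}/\sqrt{B_1}$. Since $B_1^2\le B_{3/2}B_{1/2}$, we get $B_1^{3/2}\le2^{q/2}fB_{1/2}$. By H\"older's inequality,
$$\vol(\SX)^3\le2^{q/2}\Big(\int f\Big)\Big(\int\sqrt{B_{1/2}}\Big)^2.$$
Now $v_i(\beta/2)=(2+2\cosh\frac{x_i\beta}2)^{-1}\ge\frac12\sqrt{v_i(\beta)}$. So $B_{1/2}(\beta)\le2^q\det G(\beta/2)$, and a change of variables gives $\int\sqrt{B_{1/2}}\le2^{3q/2}\vol(\SX)$. The volume is finite and positive by (\ref{E:dowty}), so $\vol(\SX)\le2^{7q/2}\int f$.
\end{proof}

\section{The lower bound on covering numbers}
\label{S:lower}

We now combine the last two sections. Fix an integer $0\le b<q$, and let $K$ and $D$ be as in (\ref{E:KD}). We begin with weights which do not depend on $\beta$, using random sampling in the manner of Clarkson and Shor \cite{CS}.

\begin{lemma}\label{L:local}
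Let $w$ be a fixed vector with components in $(0,1]$, let $s\ge1$, and suppose $\sum_{i:\,x_iz\ne0}w_i\ge4sD$ for every $z\ne0$. Let $P\subseteq\R^q$ have at most $n^q$ points, and let $U(s)$ be the set of points within $\delta_w$-distance $s$ of $P$. Then
$$\int_{U(s)}f_w\le5(2sK)^qn^b|P|+2^{2-10q}\int_{U(6sD)}f_w.$$
\end{lemma}

\begin{proof}
We may assume $P$ is non-empty. Put $t=1/(2s)$. Independently for each $i$, retain row $i$ with probability $tw_i$ and choose $\theta_i$ uniformly in $(0,1)$. Let $\cA$ consist of the hyperplanes $\{\mu_i=\theta_i\}$ of the retained rows. Almost surely, $\cA$ is simple and misses $P$. Let $\cM$ be the set of cells which contain a point of $P$.

The probability that the rows in $I$ are all retained and form a vertex in $d\beta$ is
\begin{equation}\label{E:intensity}
t^q|\det X_I|\prod_{i\in I}w_iv_i(\beta)\,d\beta,
\end{equation}
and the sum of this over $I$ is $t^qf_w\,d\beta$. Given such a vertex, each other row $i$ independently supplies a hyperplane separating it from a given point $c$ with probability $tw_i|\mu_i(c)-\mu_i(\beta)|$.

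Let $\cG$ be the event that every line is crossed at least $D$ times. Equivalently, each set $\{i\mid x_iz\ne0\}$ with $z\ne0$ contains at least $D$ retained rows. It suffices to consider vectors $z$ which annihilate $q-1$ independent rows, so there are at most $n^q$ sets to check. Each contains at least $2D$ retained rows in expectation, so $\cG$ fails with probability at most $n^qe^{-D/4}\le1/4$. This bound still holds when we condition on a vertex as above.

A vertex at $\beta\in U(s)$ is within $\delta_w$-distance $s$ of some $c\in P$. With probability at least $1-ts=1/2$ nothing separates the two, and then $\beta$ is a vertex of the cell of $c$. Hence
\begin{equation}\label{E:inner}
\E\Big[1_{\cG}\sum_{F\in\cM}\vtx(F)\Big]\ge\frac{t^q}4\int_{U(s)}f_w.
\end{equation}
On the other hand, a vertex at $\beta\notin U(6sD)$ is separated from each $c\in P$ by at least $t(6sD-q)\ge2D$ hyperplanes in expectation. So it lies in $\near_D(\cM)$ with probability at most $n^qe^{-D/4}\le n^{-q}$. Using (\ref{E:intensity}) and $\int f_w\le n^q$,
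\begin{equation}\label{E:outer}
\E|\near_D(\cM)|\le t^q\Big(1+\int_{U(6sD)}f_w\Big).
\end{equation}
The lemma follows by applying Theorem \ref{T:cells} on $\cG$ and substituting (\ref{E:inner}) and (\ref{E:outer}).
\end{proof}

We next patch these local bounds together. The exponential partition of unity below is similar in spirit to the low-diameter decompositions of \cite{MPX}.

\begin{lemma}\label{L:global}
Let $r\ge1$ and $R\ge1000\,rK\ell^3$. Suppose that, for every $z\ne0$, at least $R^2$ rows have $x_iz\ne0$. Then
$$\vol(\SX)\le20\,R^{2q}n^bN_X(r).$$
\end{lemma}

\begin{proof}
Let $\cC$ be the set of centres of a cover by $N=N_X(r)$ balls, and assign to each $\beta$, measurably, a centre $c(\beta)$ within distance $r$. We may assume $N\le n^q$, since otherwise the result follows from (\ref{E:dowty}). Put $s=8rR\sqrt\ell$ and $\eta=1/(8\ell)$. The assumption on $R$ gives
\begin{equation}\label{E:room}
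12sD\le\eta R^2.
\end{equation}

For $a\in\cC$, define
$$g_a(\beta)=\frac{e^{-\rho(a,\beta)/\eta}}{\sum_{a'\in\cC}e^{-\rho(a',\beta)/\eta}}.$$
These functions sum to $1$. Since $\rho$ satisfies the triangle inequality, each changes by a factor of at most $e^2$ between points with $\rho\le\eta$. Fix $a\in\cC$ and $u\ge1/(2N)$, and put
$$w=w(a),\qquad P_{a,u}=\{c\in\cC\mid g_a(c)>u\}.$$
We will apply Lemma \ref{L:local} to $w$ and $P_{a,u}$. To check its hypothesis, let $m\ge R^2$ be the number of rows with $x_iz\ne0$. Each of these rows has $\kappa_i\le m/4$, so their total weight is at least $m(1+m/(4R^2))^{-1/2}\ge R^2/2$. This exceeds $4sD$ by (\ref{E:room}).

If $c\in P_{a,u}$ then the denominator of $g_a(c)$ is at least $1$, so $\rho(a,c)\le\eta\log(2N)\le1/4$. Thus $w(c)$ and $w$ agree within a factor of $2$. By Lemma \ref{L:ball}, $U(s)$ contains every $\beta$ with $c(\beta)\in P_{a,u}$.

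If $\beta\in U(6sD)$ then Lemma \ref{L:slow} and (\ref{E:room}) give $\rho(c,\beta)\le\eta$ for some $c\in P_{a,u}$. Hence $g_a(\beta)>ue^{-2}$. Also $\rho(a,\beta)<\log2$, so $f(\beta)$ and $f_w(\beta)$ agree within a factor of $2^q$. Lemma \ref{L:local} therefore gives
$$\int_{g_a(c(\beta))>u}f\le5(4sK)^qn^b|P_{a,u}|+2^{2-8q}\int_{g_a(\beta)>ue^{-2}}f.$$

Integrate this over $u\ge1/(2N)$ and sum over $a$. On the left, each $\beta$ receives total weight at least $\sum_a\big(g_a(c(\beta))-1/(2N)\big)=1/2$. On the right, each centre receives weight at most $1$ and each $\beta$ receives weight at most $e^2$. So
$$\frac12\int f\le5(4sK)^qn^bN+\frac{e^2}{64}\int f.$$
Since $\int f$ is finite and $e^2/64<1/4$, we get $\int f\le20(4sK)^qn^bN$. Lemma \ref{L:mass} and the inequality $48sK\le R^2$ complete the proof.
\end{proof}

The condition on the rows can be arranged by adding a small number of observations.

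\begin{proof}[Proof of the lower bound in Theorem \ref{T:cover}]
Since $N_X(r)$ is non-increasing in $r$, we may assume $r\ge1$. Let
$$R=\lceil(2\cdot10^5\,rK\ell^3)^2\rceil.$$
Choose a set $I$ of $q$ independent rows, and form $X'$ by appending $R^2$ copies of each of them to $X$. Then $X'$ has $n'\le n(1+R^2)$ rows, so $\ell'=q\log n'\le4\ell\log R$. Since $(\log R)^3\le\sqrt R$, we have $R\ge3000\,rK\ell'^3$. So Lemma \ref{L:global} applies to $X'$ with radius $3r$.

Appending rows increases $G$, so $\vol(\SX)\le\vol(\mathcal S_{X'})$. To compare covering numbers, divide the range of each $\phi_i$ with $i\in I$ into $R^2$ equal intervals. This divides a ball of radius $r$ for $X$ into at most $R^{2q}$ sets, whose squared diameters for $X'$ are at most $4r^2+q\pi^2/R^2\le9r^2$. Hence $N_{X'}(3r)\le R^{2q}N_X(r)$, and so
$$\vol(\SX)\le20\,R^{4q}(n')^bN_X(r)\le R^{8q}n^bN_X(r).$$
Taking logarithms,
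$$\log\vol(\SX)-\log N_X(r)\le b\log n+Cq\Big(\frac q{b+1}+\log\ell+\log r\Big).$$
Now choose $b=\lfloor q/\sqrt{\log n}\rfloor$, which is less than $q$ and is zero if $q<\sqrt{\log n}$. Then $b\log n$ and $q^2/(b+1)$ are both at most $q\min\{q,\sqrt{\log n}\}$, as required.
\end{proof}

\section{Upper bounds}
\label{S:upper}

This section proves the remaining half of Theorem \ref{T:cover}. We use a random triangulation of the expectation parameter space, built from the Gumbel perturbations which are familiar as a sampling device \cite{PY}.

\begin{lemma}\label{L:upper}
$\comp(\SX)\le\log\vol(\SX)+\frac q2\log(2q)$.
\end{lemma}

\begin{proof}
The sufficient statistic $X^Ty$ has covariance $G(\beta)$, and it takes each of its finitely many values $\tau$ with a probability of the form $\pi_\beta(\tau)=a_\tau e^{\tau\cdot\beta-\psi(\beta)}$. Lift each $\tau$ to height $\log(a_\tau/E_\tau)$, where the $E_\tau$ are independent standard exponential variables. Almost surely, the upper faces of the lifted convex hull project to a triangulation of the convex hull of the values.

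Let $\sigma=\{\tau_0,\ldots,\tau_q\}$ be affinely independent, and put $\Delta_\sigma=|\det(\tau_1-\tau_0,\ldots,\tau_q-\tau_0)|$ and $\Pi_\sigma=\prod_{\tau\in\sigma}\pi_\beta(\tau)$. This simplex occurs exactly when there are $\beta$ and $u>0$ such that $E_\tau=u\pi_\beta(\tau)$ on $\sigma$ and $E_\tau>u\pi_\beta(\tau)$ off $\sigma$. The map from $(\beta,\log u)$ to $(\log E_\tau)_{\tau\in\sigma}$ is a bijection with Jacobian $\Delta_\sigma$. So $\sigma$ occurs with probability
$$\int_{\R^q}\int_0^\infty\Delta_\sigma\Pi_\sigma\,u^qe^{-u}\,du\,d\beta=q!\int_{\R^q}\Delta_\sigma\Pi_\sigma\,d\beta.$$

Fix $y$ and $\beta'$, and let $\sum'$ denote a sum over the simplices whose convex hulls contain $X^Ty$. At least one of these occurs, so $1\le q!\int\sum'\Delta_\sigma\Pi_\sigma\,d\beta$. Each of them has a vertex in the half-space $(\tau-X^Ty)\cdot(\beta'-\beta)\ge0$. By the exponential Markov inequality, this half-space has $\pi_\beta$-probability at most $P_\beta(y)/P_{\beta'}(y)$. Together with the Cauchy--Binet formula, this gives
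$${\sum}'\,\Pi_\sigma\le\frac{P_\beta(y)}{q!\,P_{\beta'}(y)},\qquad{\sum}'\,\Delta_\sigma^2\Pi_\sigma\le\det G(\beta).$$
So by the Cauchy--Schwarz inequality,
$$\sqrt{P_{\beta'}(y)}\le\sqrt{q!}\int\sqrt{P_\beta(y)\det G(\beta)}\,d\beta.$$
Apply this to two stacked copies of $X$, with data $(y,y)$. The likelihoods are squared and $G$ is doubled, so $P_{\beta'}(y)\le\sqrt{2^qq!}\int P_\beta(y)\sqrt{\det G(\beta)}\,d\beta$. Now take the supremum over $\beta'$ and sum over $y$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T:cover}]
A maximal set of parameters at pairwise distances greater than $r$ has some finite size $M\ge N_X(r)$. Put $u=\log(2M)$ and repeat every row $k=\lceil10u/r^2\rceil$ times. This multiplies distances by $\sqrt k$ and the volume by $k^{q/2}$. By Lemma \ref{L:test}, each of the $M$ parameters can now be identified with probability at least $1/2$, so the new model has parametric complexity at least $\log(M/2)$. Since $k\le12u\max\{1,r^{-2}\}$, Lemma \ref{L:upper} gives
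\begin{equation}\label{E:selfbound}
u\le\log(4\vol(\SX))+q|\log r|+\tfrac q2\log(24qu).
\end{equation}
Using (\ref{E:dowty}) and $q\log(u/q)\le u$, we first deduce $u\le Cq(\log n+|\log r|)$. Substituting this into the last term of (\ref{E:selfbound}) proves the bound.
\end{proof}

\section{Volume as a measure of capacity}
\label{S:capacity}

We can now derive the statistical consequences of Theorem \ref{T:cover}. The first says that the count of distinguishable parameters survives even when most responses are missing.

\begin{corol}\label{C:missing}
Suppose each response is observed independently with probability $\gamma\in(0,1]$. Then there is a set $\cC$ of parameters, each identifiable with error probability at most $1/n$, such that
$$\log|\cC|\ge\log\vol(\SX)-C\big(\err+q\log(1/\gamma)\big).$$
\end{corol}

\begin{proof}
Let $r^2=10\gamma^{-1}\log(n(4n)^q)$. A maximal set at pairwise distances greater than $r$ has at least $N_X(r)$ points. Let $\cC$ consist of $\min\{N_X(r),(4n)^q\}$ of them. The error probability is at most $1/n$ by Lemma \ref{L:test}. The bound on $|\cC|$ follows from Theorem \ref{T:cover} and (\ref{E:dowty}).
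\end{proof}

The second is a lower bound of Rissanen's type \cite{Rissanen,MF}: no code does much better than $\log\vol(\SX)$, except at a small fraction of the parameters in a largest distinguishable set.

\begin{corol}\label{C:most}
Let $\cC$ be a distinguishable set of size $M=\dist(\SX)$, let $Q$ be any distribution on $\{0,1\}^n$, and let $u\ge0$. Then, with fewer than $e^{-u}M$ exceptions, every $\beta\in\cC$ satisfies
$$\KL(P_\beta\,\|\,Q)\ge\log M-\log4-u\ge\log\vol(\SX)-C\err-u.$$
\end{corol}

\begin{proof}
The sets $A_\beta$ are disjoint, so fewer than $e^{-u}M$ of them have $Q(A_\beta)>e^u/M$. For any other $\beta$, the data-processing inequality gives
$$\KL(P_\beta\,\|\,Q)\ge P_\beta(A_\beta)\log\frac1{Q(A_\beta)}-\log2\ge\Big(1-\frac1n\Big)(\log M-u)-\log2.$$
Since $M\le2^n$, the first inequality follows. The second is Corollary \ref{C:missing} with $\gamma=1$.
\end{proof}

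\begin{proof}[Proof of Theorem \ref{T:main}]
The first two inequalities follow from Corollary \ref{C:most} with $u=0$. The third follows by taking $Q(y)$ proportional to $\sup_\beta P_\beta(y)$, and the fourth is Lemma \ref{L:upper}.
\end{proof}

To see that an error of order $\log\log n$ is needed, let $X$ be a single column of ones, so that $\vol(\SX)=\pi\sqrt n$. If $\phi_1$ differs by $t$ at two parameters, then their affinity is $\cos^n(t/2)$, and the two error probabilities of any test between them sum to at least $\frac12\cos^{2n}(t/2)$. For large $n$, distinguishable parameters must therefore have $|t|$ at least a constant multiple of $\sqrt{(\log n)/n}$. Hence
$$\log\dist(\SX)\le\log\vol(\SX)-\tfrac12\log\log n+C.$$

\section{Conclusions}
\label{S:conc}

We have shown that the volume of a logistic regression model determines its covering numbers, its number of distinguishable distributions and its minimax redundancy, with an error which depends only on the size of the design matrix and, for covering numbers, the radius. This justifies the use of the volume as a measure of complexity for each individual design. It also shows that $\comp(\SX)-\red(\SX)\le C\err$, so adversarial responses gain little over responses drawn from the model, even though they can gain a factor of two on subsets of the model.

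Our results have three limitations. We have made no attempt to obtain a small constant $C$, and the error $\err$ is of the same order as the main term when $n$ is polynomial in $q$. We have shown that the term $\log\log n$ is necessary for $\dist(\SX)$, but not for $\red(\SX)$, where the true error might be $O(q)$. Lastly, we have not shown that the Jeffreys prior itself nearly achieves the capacity. Whether it does so for every design remains open.

\end{document}
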